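# Escaping Saddle Points in Byzantine Collaborative Learning

Claude

*Autonomous unpublished manuscript*

### (A Square-Root Barrier, and the Limits of Averaging Agreement)

## Abstract

El-Mhamdi et al. reduced Byzantine collaborative learning to averaging agreement. With $f$ Byzantine nodes out of $n$, their reduction shrinks the gradient error of a lone node by a factor $O(f/n)$, with a number of gradient evaluations independent of the dimension $d$. Its output may, however, be a saddle point. We study how far this result extends to negative curvature, and find three regimes.

First, the best possible factor is still $\Theta(f/n)$, and exchanging full Hessians attains it. Second, and this is our main result, a protocol with $Q$ gradient or Hessian-vector queries cannot beat $\Omega(\sqrt{f/(n\log Q)})$, unless $Q$ is exponential in $f$ or $\Omega(d^{1/6}/n)$. This holds even with synchrony and a trusted server. In that setting we give a nearly matching algorithm, with factor $O(\sqrt{f/n})$ and query complexity logarithmic in $d$. Third, reductions to averaging agreement gain only a constant factor unless they make exponentially many calls.

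## 1 Introduction

Machines that train a common model on their own data must cope with peers that lie. When the data is heterogeneous, a liar can pass for an honest machine with unusual data, so some error is unavoidable.

El-Mhamdi et al. [1] quantified this error for nonconvex losses. If honest gradients differ by at most $K$, a node working alone can make the gradient of the average loss as small as $K$. By collaborating, the nodes can reach $\Theta(Kf/n)$. They only need to communicate through *averaging agreement*, a primitive that returns an approximate average of the honest nodes' vectors.

A small gradient does not distinguish a local minimum from a saddle point. Without faults, this is cheap to fix. A random vector has correlation about $d^{-1/2}$ with an escape direction, and the power method amplifies it in $O(\log d)$ steps. But such a faint signal can be cancelled by equally faint lies. We ask how much of the benefit of collaboration survives when the output must also have little negative curvature.

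**Contributions.** Let $\varepsilon=f/(n-f)$, and let the Hessians be $\rho$-Lipschitz. A lone node can exclude curvature below $-O(\sqrt{\rho K})$. We seek a point with gradient norm at most $\alpha K$ and curvature at least $-\alpha\sqrt{\rho K}$.

| Protocols | Best $\alpha$ | Theorems |
|---|---|---|
| Unrestricted | $\Theta(\varepsilon)$ | 3 |
| Few queries, synchronous | $\Omega(\sqrt{\varepsilon/\log Q})$ and $O(\sqrt\varepsilon)$ | 1, 4 |
| Reductions to averaging agreement, subexponentially many calls | $\Theta(1)$ | 2 |

The middle row rests on the observation that a lie which hides the escape direction also carries information about it. Our algorithm amplifies the disagreement between nodes to extract this information. Our attack traces each query back to the replies it was built from, and avoids lying repeatedly along the same chain of replies. All lower bounds are unconditional and apply to randomized protocols.

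**Related work: Byzantine learning.** The gradient complexity of [1] was improved in [2], still for first-order stationarity. If heterogeneity is bounded only in mean square, an error of order $\sqrt{f/n}$ is unavoidable with any resources [3]. Our square root has a different origin: we keep the uniform bound of [1], under which the linear rate is attainable.

The closest work is by Yin et al. [5]. With an aggregated gradient of error $\Delta$, they reach gradient norm $O(\Delta)$ and curvature $-\tilde O(\Delta^{2/5}d^{1/5})$. They also show that such an oracle cannot guarantee curvature better than order $-\sqrt\Delta$. Here $\Delta=\Theta(\varepsilon K)$. By using individual replies, Theorem 4 reaches $-O(\sqrt{\rho\Delta})$ with no dimension factor. Their lower bound does not cover general protocols, and Theorem 3 beats it.

Saddle points are also treated in [6], for homogeneous data, and in [7], through cubic-regularized Newton steps. Inexact oracles are studied further in [4, 8].

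**Related work: Hidden directions.** Spiked Gaussian matrices, and the conditioning argument that we use for them, come from the query lower bounds of [11]. Cancelling a moment along a hidden direction is an idea of [12]. Square-root barriers for efficient robust mean estimation are studied in [13]. Our attack resembles the self-avoiding walk estimators of [14], used here by the adversary.

For Theorem 2, we view averaging as a vector-valued statistical query [15] and use the Fourier method of [16, 17]. Alternating gradient steps with negative-curvature steps is standard [10].

**Structure.** Section 2 defines the problem. Section 3 states the two barriers, and Section 4 gives the algorithms. Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Model and Problem Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Unspecified constants are universal.

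### 2.1 Distributed computing assumptions

There are $h$ honest nodes and $f=n-h$ Byzantine nodes, with $1\le f<n/3$. We set $\varepsilon=f/h$. The Byzantine set is fixed throughout an execution. The adversary knows all losses and everything that has happened, but not future coin tosses.

In a *synchronous* round, all honest messages arrive. In an *asynchronous* round, a receiver gets $h$ messages chosen by the adversary.

Our algorithms use a trusted server, which holds no data and produces the output. Our lower bounds on protocols allow both synchrony and a server. They also apply without a server, and thus in the model of [1]. The output is then that of node 1, provided it is honest.

### 2.2 Machine learning assumptions

Honest node $j$ has a loss $\mathcal L_j:\mathbb R^d\to\mathbb R$, and $\bar{\mathcal L}$ is the average honest loss. The positive constants below are known.

**Assumption 1.** Each $\mathcal L_j$ is nonnegative and $L$-smooth, and $\mathcal L_j(0)\le\mathcal L_{\max}$.

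**Assumption 2.** For all honest $j,k$ and all $\theta$, we have $|\nabla\mathcal L_j(\theta)-\nabla\mathcal L_k(\theta)|\le K$.

**Assumption 3.** Each $\nabla^2\mathcal L_j$ is $\rho$-Lipschitz in operator norm.

Only the last assumption is absent from [1]. In the lower bounds we assume $L\ge\sqrt{\rho K}$ and $\mathcal L_{\max}\ge K\sqrt{K/\rho}$.

A *query* is a pair $(\theta,x)$. Any participant may issue one, and each node $j$ then learns the exact values $\mathcal L_j(\theta)$, $\nabla\mathcal L_j(\theta)$ and $\nabla^2\mathcal L_j(\theta)x$. A protocol *makes $Q$ queries* if its code issues at most $Q$ queries, whatever the answers. Communication and computation are free.

### 2.3 Second-order collaborative learning

**Definition 1.** A point $\theta$ is an *$\alpha$-solution* if
$$|\nabla\bar{\mathcal L}(\theta)|\le\alpha K\qquad\text{and}\qquad\lambda_{\min}(\nabla^2\bar{\mathcal L}(\theta))\ge-\alpha\sqrt{\rho K}.$$
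A protocol is *$\alpha$-accurate* if, for all losses satisfying Assumptions 1–3 and every attack, it outputs an $\alpha$-solution with probability at least $2/3$.

Honest Hessians differ by at most $W:=2\sqrt{\rho K}$ (Lemma 6). A node thus achieves any $\alpha>2$ alone, by finding an approximate local minimum of its own loss.

### 2.4 Averaging agreement

In $C$-averaging agreement [1], honest nodes submit vectors of Euclidean diameter $\Delta$. They receive nearly identical vectors, whose average is within $C\Delta$ of the average input.

**Definition 2.** In a *reduction to $C$-averaging agreement*, nodes communicate only by calling this primitive, on vectors of any finite dimension. Each node knows its loss completely, and shared randomness is allowed. The reduction must work for every oracle that meets the specification.

The algorithm LEARN of [1] has this form.

## 3 The Barriers

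### 3.1 Protocols with few queries

Our main result is that the linear rate cannot be obtained for curvature with few queries.

**Theorem 1.** *There is $c>0$ with the following property. If an $\alpha$-accurate protocol makes $Q$ queries, where $2\le Q\le\min\{e^{cf},\,c\,d^{1/6}/n\}$, then*
$$\alpha\ge c\sqrt{\frac{\varepsilon}{\ln Q}}.$$

In particular, accuracy $O(\varepsilon)$ requires
$$\min\left\{e^{\Omega(\min\{f,\,n/f\})},\ \Omega(d^{1/6}/n)\right\}$$
queries. Taking $f=\lfloor\sqrt n\rfloor$ shows that no bound polynomial in $n$ and $\log d$ is possible.

In the proof, each Hessian is a random matrix with a weak spike $-\mu vv^\top$. No single node detects the spike, but the honest average does. Each liar could cancel its share by reporting an opposite spike of size about $\mu/\varepsilon$. However, the power method run on that liar alone would then reveal $v$.

Our liars instead lie at most once per block of $\Theta(\log Q)$ steps along each chain of replies. This makes the amplification over a block multilinear in the unknown identities of the liars. Its second moment is then governed by $\mu^2/\varepsilon$ rather than $\mu^2/\varepsilon^2$.

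### 3.2 Reductions to averaging agreement

**Theorem 2.** *There is a universal $\alpha_0>0$ with the following property. For every $C>0$ there are $c_C,h_C>0$ such that, for $d\ge h\ge h_C$, every $\alpha_0$-accurate reduction to $C$-averaging agreement makes at least $\exp(c_C\min\{h,d^{1/5}\})$ calls.*

The constant $\alpha_0$ does not improve as $C$ decreases, even if nodes submit their whole Hessians. Thus the reduction of [1] has no efficient second-order analogue. The proof constructs a valid oracle whose answers, with high probability, do not depend on the losses.

## 4 Solutions to Second-Order Collaborative Learning

Both algorithms use the following rule, given a bound $\Delta$ on the diameter of the honest values.

**Filter.** Keep each received value that is within $\Delta$ of all but at most $f$ received values. Return the mean of the kept values.

They also share an outer loop, with a parameter $\gamma>0$.

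**Algorithm 1.** Start at $\theta=0$ and repeat:

1. Filter the gradients at $\theta$ with $\Delta=K$, obtaining $g$.
2. If $|g|>4\varepsilon K$, set $\theta\leftarrow\theta-g/(2L)$.
3. Otherwise run a *curvature search*. If it returns a unit vector $u$, set $\theta\leftarrow\theta+\gamma u/(16\rho)$. If it *passes*, output $\theta$.

The loop is cut off after $O(T_\gamma)$ iterations, where
$$T_\gamma=2+\frac{L\mathcal L_{\max}}{\varepsilon^2K^2}+\frac{\rho^2\mathcal L_{\max}}{\gamma^3}.$$

### 4.1 Optimal accuracy

Set $\gamma=16\varepsilon W$. The search collects the Hessians using $d$ queries, symmetrizes them, and filters them in operator norm with $\Delta=W$. If the result has an eigenvalue at most $-3\varepsilon W$, it returns a corresponding unit eigenvector with a random sign. Otherwise it passes.

**Theorem 3.** *This protocol is $10\varepsilon$-accurate, even asynchronously, and makes $O(dT_\gamma)$ queries. Conversely, for $d\ge2$, every $\alpha$-accurate protocol has $\alpha=\Omega(\varepsilon)$.*

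### 4.2 Few queries

Set $\gamma=32\sqrt\varepsilon\,W$ and $\eta=\gamma/(32L^2)$. If $\gamma\ge L$, the search passes immediately. Otherwise it runs as follows.

**Algorithm 2.** Draw a standard Gaussian $X\in\mathbb R^{d\times6}$. Repeat the following $R=O((L/\gamma)^2\log(dT_\gamma))$ times, then pass.

1. Ask each node for $Y_j=\nabla^2\mathcal L_j(\theta)X$. Filter in Frobenius norm with $\Delta=W|X|$. Let $S$ be the kept set and $Y$ its mean.
2. If $\langle X,Y\rangle\le-\frac\gamma8|X|^2$, pick a column $x$ of $X$ with probability $|x|^2/|X|^2$. Return $x/|x|$ with a random sign.
3. Otherwise draw independent standard Gaussian $6\times6$ matrices $\Xi_j$, and set
$$X\leftarrow X-\eta Y+\sqrt{\frac{\eta\varepsilon}{\gamma|S|}}\sum_{j\in S}(Y_j-Y)\,\Xi_j .$$

The last term feeds the nodes' disagreement back into the power method, with coefficients drawn after the replies are fixed.

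**Theorem 4.** *In the synchronous model, this protocol makes $O(T_\gamma(1+L^2/\gamma^2)\log(dT_\gamma))$ queries. With probability at least $2/3$, its output satisfies*
$$|\nabla\bar{\mathcal L}(\theta)|\le6\varepsilon K\qquad\text{and}\qquad\lambda_{\min}(\nabla^2\bar{\mathcal L}(\theta))\ge-64\sqrt{\varepsilon\rho K}.$$

**Remark.** This is an $O(\varepsilon K)$-second-order stationary point in the usual sense of [9], at the optimal gradient error. The query count is polynomial in $1/\varepsilon$ and logarithmic in $d$. In the range of Theorem 1, the resulting accuracy is optimal up to a factor $O(\sqrt{\log Q})$.

## 5 Conclusion

For gradients, averaging agreement captures what collaboration can achieve. For curvature, reductions to averaging agreement, protocols with few queries and unrestricted protocols have different accuracies, of order $1$, roughly $\sqrt{f/n}$, and $f/n$.

**Limitations.** A factor $\sqrt{\log Q}$ separates Theorems 1 and 4. In particular, we do not exclude accuracy $O(\varepsilon)$ with $e^{O(1/\varepsilon)}\log d$ queries. Our algorithms assume exact oracles and a trusted server. Algorithm 2 also needs synchrony, and we do not know whether its guarantee can be achieved asynchronously.

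---

# Supplementary Material

A *GOE matrix* is $G=(\Gamma+\Gamma^\top)/\sqrt{2d}$, where $\Gamma$ is a standard Gaussian $d\times d$ matrix. It satisfies $\Pr(\|G\|>3)\le2e^{-d/4}$ [18].

## A The Hard Losses

Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For symmetric $A$ with $\|A\|\le5$, define
$$F_A(x)=b(|x|)+\tfrac12\chi(|x|)\,x^\top Ax+25 .$$
Here $b$ is smooth and nondecreasing, vanishes on $[0,1]$, and is affine on $[2,\infty)$. Its final slope is a constant large enough that $|\nabla F_A(x)|\ge1$ for all $|x|\ge2$ and all such $A$.

We have $F_A\ge0$, and its first three derivatives are bounded in operator norm by a universal constant. Hence, for a small constant $c_1$, the losses
$$\mathcal L_j(\theta)=c_1Kr\,F_{A_j}(\theta/r),\qquad r=\sqrt{K/\rho},\tag{1}$$
satisfy Assumptions 1–3 whenever all $\|A_j\|\le5$. Their honest average is given by the honest average $\bar A$ of the matrices. A query $(\theta,x)$ can be answered from $A_j\theta$ and $A_jx$.

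**Lemma 1.** *There is $c_2\in(0,1)$ with the following property. Suppose $\|\bar A+\mu uu^\top\|\le\mu/10$, where $|u|=1$ and $0<\mu\le1$. If $\langle u,\theta\rangle^2\le c_2\mu|\theta|^2$, then $\theta$ is not a $(c_1\mu/10)$-solution.*

*Proof.* Put $x=\theta/r$, and suppose $|\nabla F_{\bar A}(x)|\le\mu/10$. Then $|x|<2$. It suffices to show that $u^\top\nabla^2F_{\bar A}(x)u\le-\mu/2$.

For $|x|\le1$, the Hessian is $\bar A$, and $u^\top\bar Au\le-0.9\mu$. Otherwise let $e=x/|x|$. Then
$$b'(|x|)=\langle\nabla F_{\bar A}(x),e\rangle-|x|\,e^\top\bar Ae\le0.3\mu+2c_2\mu .$$
Therefore
$$u^\top\nabla^2F_{\bar A}(x)u\le-0.9\mu+|b''|\langle u,e\rangle^2+\frac{b'}{|x|}\le-0.6\mu+(\sup|b''|+2)c_2\mu .$$
Take $c_2$ small. ∎

## B Protocols with Few Queries

### B.1 The instance

Set
$$q=2Q+1,\quad D=(n+1)q,\quad p=\frac f{20n},\quad\ell=\lceil\ln(400q)\rceil,\quad\mu=\sqrt{\frac p{e\ell}}.$$
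By choosing $c$ small in Theorem 1, we ensure that $\mu\ge60/\sqrt h$ and that $D^3/\sqrt d$ is smaller than any prescribed constant.

Draw independently a vector $v\sim N(0,I/d)$, GOE matrices $G_1,\dots,G_n$, and Bernoulli variables $\beta_1,\dots,\beta_n$ of mean $p$. Use the losses (1) with $A_j=G_j-\mu vv^\top$. Nodes with $\beta_j=1$ are *liars*. They run the honest code on altered matrix-vector products, defined below.

Fix the protocol's coins; the attack will not depend on them. Treat the output as one more vector to be multiplied, so that there are at most $q$ such vectors. All products, altered or not, are extended linearly. After orthonormalizing and padding, we may assume that the protocol adaptively chooses orthonormal vectors $x_1,\dots,x_q$, and that its output lies in their span.

Let $P_t$ project onto the orthogonal complement of $x_1,\dots,x_t$, and put $z_t=\sqrt d\,\langle v,x_t\rangle$. Node $j$'s product with $x_t$ is
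$$\sum_{s<t}\langle r_{js},x_t\rangle x_s+a_{jt}x_t+r_{jt},$$
where
$$a_{jt}=x_t^\top G_jx_t-\frac{\mu z_t^2}d,\qquad r_{jt}=P_tG_jx_t+\frac{m_{jt}}{\sqrt d}P_tv .\tag{2}$$
For a non-liar, $m_{jt}=-\mu z_t$, and the product equals $A_jx_t$. For a liar, the adversary chooses $m_{jt}$. The *transcript* is the list of all $x_t,a_{jt},r_{jt}$.

Conditionally on $v$, $\beta$ and the past, the variables
$$x_t^\top G_jx_t\sim N(0,2/d),\qquad P_tG_jx_t\sim N(0,P_t/d)\tag{3}$$
are independent, also across $j$. Indeed, by orthogonal invariance and induction on $t$, the unrevealed blocks $P_tG_jP_t$ are still independent GOE blocks with the original variances, as in [11].

### B.2 The attack

Apply Gram–Schmidt to the sequence
$$x_1,\ r_{11},\dots,r_{n1},\ x_2,\ r_{12},\dots,r_{nq},$$
skipping any $x_t$ that already lies in the span. This gives an orthonormal family $\mathcal B$ of at most $D$ vectors. Almost surely, each $r_{jt}$ contributes a vector, which we call $u_{jt}$.

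Define $q\times q$ matrices by $B_j[t,s]=\langle x_t,u_{js}\rangle$. They record how queries are built from earlier replies. They are strictly lower triangular. Since both $(x_t)$ and $(u_{js})$ are orthonormal,
$$\sum_jB_jB_j^\top\preceq I.\tag{4}$$

Let $s_j=1-\beta_j/p$. These variables are independent, with mean zero and variance at most $1/p$. Non-liars have $s_j=1$.

For a word $\pi=j_1\cdots j_k$ over $[n]$, put $B_\pi=B_{j_k}\cdots B_{j_1}$. Cut $\pi$ into consecutive blocks of length $\ell$, starting from $j_1$; the last block may be shorter. Define
$$\omega(\pi)=(-\mu)^k\prod_{\text{blocks}}\ \prod_{j\text{ occurring in the block}}s_j .$$
Each node is counted only once per block. Summing over all words, including the empty one, set
$$Z=\sum_\pi\omega(\pi)B_\pi,\qquad M_j=\sum_\pi\omega(\pi j)B_\pi .$$
The sums are finite, because $B_\pi=0$ for words of length at least $q$. Moreover, $Z=I+\sum_jB_jM_j$ is lower triangular with unit diagonal.

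The adversary uses
$$m_j=M_j\xi,\qquad\text{where }\xi=Z^{-1}z,\tag{5}$$
with $m_j=(m_{jt})_t$ and $z=(z_t)_t$.

This is a valid attack. By triangularity, $m_{jt}$ depends only on $\beta$, on $z_1,\dots,z_t$ and on the first $t$ rows of the matrices $B_i$. All of these are determined once $x_t$ is chosen.

For a non-liar, $M_j=-\mu Z$, so (5) gives the required value $m_j=-\mu z$. Thus (5) holds for all nodes, and
$$\xi=z-\sum_jB_jm_j.\tag{6}$$

### B.3 Preliminary lemmas

**Lemma 2.** *Fix strictly lower triangular matrices $B_j$ satisfying (4). With probability at least $0.98$ over $\beta$, we have $\sum_j\|M_j\|\le400n\sqrt q$.*

*Proof.* Define
$$N=\sum_{|\pi|=\ell}\omega(\pi)B_\pi,\qquad N_{kj}=\sum_{|\pi|=k}\omega(\pi j)B_\pi\quad(0\le k<\ell).$$
Weights factor over blocks, so
$$M_j=\sum_{k<\ell}N_{kj}\sum_{i\ge0}N^i .$$

By (4) and induction, $\sum_{|\pi|=k}B_\pi B_\pi^\top\preceq I$. Taking traces gives $\sum_{|\pi|=k}|B_\pi|^2\le q$.

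Group the words in $N$ by their set $U$ of letters. The products $\prod_{j\in U}s_j$ are orthogonal for distinct $U$, and have second moment at most $p^{-\ell}$. Each group has at most $\ell^\ell$ words. Cauchy–Schwarz within each group gives
$$\mathbb E|N|^2\le(\mu^2\ell/p)^\ell\,q=e^{-\ell}q\le1/400 .$$
Grouping by the letters of $\pi j$ gives, in the same way,
$$\mathbb E|N_{kj}|^2\le(\mu^2\ell/p)^{k+1}q=e^{-(k+1)}q .$$
Hence $\mathbb E\sum_{k,j}|N_{kj}|\le2n\sqrt q$.

By Markov's inequality, each of the bounds $|N|\le1/2$ and $\sum_{k,j}|N_{kj}|\le200n\sqrt q$ holds with probability at least $0.99$. Together they give the claim. ∎

In the real execution, the matrices $B_j$ may depend on $\beta$. The next proof removes this dependence by a change of measure.

**Lemma 3.** *With probability at least $0.85$, we have $|z|=O(D)$ and $\big||v|^2-1\big|\le1/20$.*

*Proof.* We compare three laws of $(v,\beta,\text{transcript})$. Let $\mathbb P$ be the real law.

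*The null law.* Let $\mathbb P_0$ be obtained by deleting the terms that involve $v$ in (2). Under $\mathbb P_0$, the three components are independent. We still define $m$ by (5). By (3), the density $\Lambda=d\mathbb P/d\mathbb P_0$ satisfies
$$\ln\Lambda=\sum_{j,t}\left(m_{jt}\sqrt d\,\langle v,r_{jt}\rangle-\frac{m_{jt}^2|P_tv|^2}2-\frac{\mu z_t^2a_{jt}}2-\frac{\mu^2z_t^4}{4d}\right).\tag{7}$$

*The ideal law.* Let $w$ be the vector of coordinates of $\sqrt d\,v$ along $\mathcal B$, and let $w_{jt}$ be its coordinate along $u_{jt}$. Under $\mathbb P_0$, given the transcript and $\beta$, the vector $w$ is standard Gaussian. Define $\mathbb P_*$ by the density
$$\Lambda_*=\frac{d\mathbb P_*}{d\mathbb P_0}=\exp\sum_{j,t}\left(m_{jt}w_{jt}-\frac{m_{jt}^2}2\right).$$
Given the transcript and $\beta$, each $m_{jt}$ depends only on coordinates of $w$ that precede $w_{jt}$. So $\Lambda_*$ shifts these coordinates one after another, and has conditional expectation $1$.

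Extend $m$ by zero on the other vectors of $\mathcal B$. Under $\mathbb P_*$ we then have:

- The transcript has its null law and is independent of $\beta$, whose law is unchanged.
- Given both, $w-m$ is standard Gaussian, and the part of $v$ orthogonal to $\mathcal B$ keeps its Gaussian law.

*A typical event.* The vector $z$ is the image of $w$ under the matrix $(\langle x_t,e\rangle)_{t,\,e\in\mathcal B}$, whose rows are orthonormal. By (6), $\xi$ is the image of $w-m$ under the same matrix. Hence $|z|\le|w|$ and $|\xi|\le|w-m|$.

Under $\mathbb P_*$, we can apply Lemma 2 conditionally on the transcript. When its bound holds and $|w-m|=O(\sqrt D)$, we get $|m|=O(n\sqrt q)\,|\xi|$. Also, $\xi$ is standard Gaussian in $\mathbb R^q$, so $\mathbb E_*|\xi|^2=q$.

Under the null law, the projection of $r_{jt}$ onto the preceding vectors of $\mathcal B$ has mean squared norm at most $D/d$. The remainder has squared norm $\chi^2_{d-k}/d$ for some $k\le D$. It follows that $\mathbb E_*|r_{jt}-u_{jt}|^2=O(D/d)$.

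Markov's and Chebyshev's inequalities now give an event $\mathcal E$ with $\mathbb P_*(\mathcal E)\ge0.9$ on which
$$|m|,\ |w|=O(D),\qquad\sum_{j,t}|r_{jt}-u_{jt}|^2=O(D^2/d),\qquad\sum_{j,t}a_{jt}^2=O(D/d),$$
and, with $P_0=I$,
$$\max_{0\le t\le q}\big||P_tv|^2-1\big|=O(d^{-1/2}+D^2/d).$$

*Comparison.* Since $r_{jt}-u_{jt}$ lies in the span of $\mathcal B$,
$$\big|\sqrt d\,\langle v,r_{jt}\rangle-w_{jt}\big|\le|w|\,|r_{jt}-u_{jt}| .$$
Also $\sum_{j,t}z_t^4\le n|w|^4$. On $\mathcal E$, the four terms of (7) therefore contribute to $|\ln\Lambda-\ln\Lambda_*|$ at most
$$O(D^3/\sqrt d),\qquad O(D^2/\sqrt d+D^4/d),\qquad O(D^3/\sqrt d),\qquad O(D^5/d),$$
respectively. Their sum is at most $0.01$ when $D^3/\sqrt d$ is small. Hence $\mathbb P(\mathcal E)\ge e^{-0.01}\mathbb P_*(\mathcal E)\ge0.85$. Both conclusions hold on $\mathcal E$. ∎

### B.4 Proof of Theorem 1

With probability at least $1-\frac1{20}-p\ge0.93$, there are at most $f$ liars and node 1 is not one of them. In that case, complete the liars to a Byzantine set of size $f$ that avoids node 1, by a rule depending only on $\beta$. The added nodes follow the protocol.

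The honest average of the $G_j$ is a GOE matrix divided by $\sqrt h$. Except with probability $0.01$, its norm is at most $3/\sqrt h\le\mu/20$, and all $\|G_j\|\le3$.

These events and that of Lemma 3 hold together with probability at least $0.77$. The instance is then admissible, and $u=v/|v|$ satisfies $\|\bar A+\mu uu^\top\|\le\mu/10$. The output $\theta$ lies in the span of the $x_t$, so
$$\langle u,\theta\rangle^2\le\frac{|z|^2}{d|v|^2}|\theta|^2=O(D^2/d)\,|\theta|^2\le c_2\mu|\theta|^2,$$
where we used $\mu\ge1/D$.

By Lemma 1, $\theta$ is not a $(c_1\mu/10)$-solution. This holds for every value of the protocol's coins, whereas an $\alpha$-accurate protocol fails on admissible instances with probability at most $1/3$. Therefore $\alpha>c_1\mu/10=\Omega(\sqrt{\varepsilon/\ln Q})$. ∎

## C Reductions to Averaging Agreement

Let $\mu=c_2/2\le1/2$. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and put $v=\sigma/\sqrt d$. Give the honest nodes the losses (1) with $A_j=G_j-\mu vv^\top$, for independent GOE matrices $G_j$. Write $\nu=\min\{h,d^{1/5}\}$.

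Let $\Lambda_\sigma$ be the density of $G-\mu vv^\top$ with respect to the GOE law, and let $\mathbb E_0$ denote expectation under that law. The Gaussian shift formula gives
$$\mathbb E_0[\Lambda_\sigma\Lambda_{\sigma'}]=\exp\left(\frac{\mu^2\langle\sigma,\sigma'\rangle^2}{2d}\right).\tag{8}$$

### C.1 Preliminary lemmas

**Lemma 4.** *Fix $\delta>0$. Let $\phi_1,\dots,\phi_h$ take values in the unit ball of a Euclidean space, and let $\Phi=\frac1h\sum_j\phi_j(A_j)$. For $\nu$ large enough in terms of $\delta$,*
$$\Pr(|\Phi-\mathbb E\Phi|>\delta)\le e^{-\Omega_\delta(\nu)} .$$

*Proof.* Let $\Psi(\sigma)=\mathbb E[\Phi\mid\sigma]$. Given $\sigma$, the mean of $|\Phi-\Psi(\sigma)|$ is at most $h^{-1/2}$. By the bounded differences inequality, it exceeds $\delta/2$ with probability $e^{-\Omega_\delta(h)}$. It remains to show that $\Psi$ concentrates.

We have $\Psi(\sigma)=\mathbb E_0[\phi\Lambda_\sigma]$, where $\phi=\frac1h\sum_j\phi_j$. Expand $\Lambda_\sigma=\sum_{U\subseteq[d]}\hat\Lambda_U\prod_{i\in U}\sigma_i$.

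Let $g$ be standard Gaussian and $t=\mu g/\sqrt d$. The right side of (8) equals $\mathbb E_g\prod_i(\cosh t+\sigma_i\sigma_i'\sinh t)$. So the $\hat\Lambda_U$ are orthogonal, and for $|U|\ge k\ge1$,
$$\mathbb E_0\hat\Lambda_U^2=\mathbb E_g\big[\cosh^dt\,\tanh^{|U|}t\big]\le\mathbb E_g\big[e^{\mu^2g^2/2}|t|^k\big]\le(k/d)^{k/2}.$$
The last step uses $\mu\le1/2$ and $\mathbb E|g|^k\le k^{k/2}$. By Bessel's inequality, the part of $\Psi$ of Fourier degree at least $k$ has $L^2$ norm at most $(k/d)^{k/4}$.

Let $J=\lfloor d^{1/5}\rfloor$. Hypercontractivity [19] bounds the $L^J$ norm of a degree-$k$ function on the cube by $(J-1)^{k/2}$ times its $L^2$ norm. By Minkowski's inequality, this also holds for Euclidean-valued functions.

The part of $\Psi$ of degrees $1,\dots,J-1$ thus has $L^J$ norm at most
$$\sum_{k\ge1}(J^3/d)^{k/4}\le2d^{-1/10}.$$
The part of degree at least $J$ has $L^2$ norm at most $d^{-J/5}$. Markov's inequality, applied to each part, concludes. ∎

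The tolerance of averaging agreement depends on the actual diameter of the inputs. The next lemma handles this, with no boundedness assumption.

**Lemma 5.** *Fix $C>0$. Let $V_j=\phi_j(A_j)$ be arbitrary vectors in a common Euclidean space, with mean $\bar V$ and diameter $\Delta$. For $\nu$ large enough in terms of $C$, there is a deterministic point $y$ such that*
$$\Pr(|\bar V-y|>C\Delta)\le e^{-\Omega_C(\nu)} .$$

*Proof.* Put $\delta=\min\{C,1\}/4$. Let $V$ be distributed as $V_j$ for a uniformly random $j$. By compactness, there is a smallest closed ball $B(o,\varrho)$ that contains $V$ with probability at least $1-\delta$.

Let $\psi$ be the projection onto $B(o,3\varrho)$, and set $y=\mathbb E\psi(V)$. Then $|y-o|\le3\varrho/2$. If $\varrho>0$, the ball $B(y,\varrho/2)$ lies in the interior of $B(o,3\varrho)$. By minimality of $\varrho$, we then have $\Pr(|\psi(V)-y|>\varrho/2)>\delta$.

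Apply Lemma 4 to two indicator functions and to $(\psi-o)/(3\varrho)$. With the required probability:

1. At most $2\delta h$ of the $V_j$ lie outside $B(o,\varrho)$.
2. The mean of the $\psi(V_j)$ is within $\delta\varrho/2$ of $y$. This is trivial if $\varrho=0$.
3. If $\varrho>0$, some $j$ has $|\psi(V_j)-y|>\varrho/2$.

Since $\psi$ is $1$-Lipschitz, items 2 and 3 give $\Delta\ge\varrho/4$. By item 1, some $V_j$ lies in $B(o,\varrho)$. Hence $|V_j-\psi(V_j)|\le\Delta$ for all $j$, and this difference vanishes for all but $2\delta h$ indices. Therefore
$$|\bar V-y|\le2\delta\Delta+\delta\varrho/2\le4\delta\Delta\le C\Delta .\qquad∎$$

### C.2 Proof of Theorem 2

Fix the reduction's coins, and define $y_1,y_2,\dots$ inductively. If the earlier answers are $y_1,\dots,y_{t-1}$, each input to call $t$ is a fixed function of the node's own matrix. Let $y_t$ be the point that Lemma 5 gives for these functions. It depends only on coins already tossed.

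At call $t$, the oracle returns $y_t$ to all nodes if this meets the specification, and the exact mean otherwise. This oracle is always valid. Suppose there are fewer than $e^{c_C\nu}$ calls, for a small $c_C$. With probability at least $0.99$, every answer is then $y_t$, and node 1 outputs a fixed function $\theta(A_1)$.

If $A_1$ were a GOE matrix independent of $\sigma$, Hoeffding's inequality would bound the probability of $\langle v,\theta\rangle^2>2\mu^2|\theta|^2$ by $2e^{-\mu^2d}$. By Cauchy–Schwarz and (8), its real probability is at most
$$\big(e^{\mu^2d/2}\cdot2e^{-\mu^2d}\big)^{1/2}=o(1).$$

For large $d\ge h$, with probability at least $0.99$, all $\|A_j\|\le5$ and $\|\bar A+\mu vv^\top\|\le3/\sqrt h\le\mu/10$. Since $2\mu^2=c_2\mu$, Lemma 1 shows that the reduction is not $\alpha_0$-accurate for $\alpha_0=c_1\mu/10$. ∎

## D The Algorithms

### D.1 Preliminary lemmas

**Lemma 6.** *At every point, two honest Hessians differ by at most $W=2\sqrt{\rho K}$ in operator norm.*

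*Proof.* This is Landau's inequality. For a unit vector $u$, let $\varphi(t)=\langle u,\nabla(\mathcal L_j-\mathcal L_k)(\theta+tu)\rangle$. Then $|\varphi|\le K$, and $\varphi'$ is $2\rho$-Lipschitz. Expanding $\varphi(t)-\varphi(-t)$ gives $|\varphi'(0)|\le K/t+\rho t$. Take $t=\sqrt{K/\rho}$. ∎

**Lemma 7.** *In any norm, the filter keeps all received honest values. The kept values have diameter at most $2\Delta$, and their mean is within $2\varepsilon\Delta$ of the mean of all honest values.*

*Proof.* The first claim is immediate. At least $h>2f$ values are received. So any two kept values are within $\Delta$ of a common received value. Likewise, each kept value is within $\Delta$ of some honest value, and hence within $2\Delta$ of all of them.

If $k\ge h$ values are received, at least $k-f$ honest values are kept. Both the kept set and the honest set have size at most $k$. The uniform distributions on these sets are therefore at total variation distance at most $f/k\le\varepsilon$. Coupling them gives the last claim. ∎

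**Lemma 8.** *Suppose that whenever the search returns a vector $u$, its final draw is symmetric and satisfies $\mathbb E[u^\top\nabla^2\bar{\mathcal L}(\theta)u]\le-\gamma/16$. Then, with probability at least $0.9$, Algorithm 1 produces an output within $O(T_\gamma)$ iterations. Any output has gradient norm at most $6\varepsilon K$.*

*Proof.* By Lemma 7, $|g-\nabla\bar{\mathcal L}(\theta)|\le2\varepsilon K$, which gives the last claim.

In a gradient step, $\langle\nabla\bar{\mathcal L}(\theta),g\rangle\ge|g|^2/2$. The loss thus decreases by at least $|g|^2/(8L)\ge2\varepsilon^2K^2/L$.

In a curvature step, of length $s=\gamma/(16\rho)$, the linear term has mean zero. The expected decrease is at least
$$\frac{\gamma s^2}{32}-\frac{\rho s^3}6=\frac{(\gamma/16)^3}{3\rho^2}.$$
The loss is nonnegative and starts at most at $\mathcal L_{\max}$. So the expected number of steps is $O(T_\gamma)$, and Markov's inequality concludes. ∎

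**Lemma 9.** *Let $g$ be standard Gaussian in $\mathbb R^6$, let $a\in\mathbb R^6$ and let $\tau\ge0$, with $(a,\tau)\ne0$. Then*
$$\mathbb E|a+\tau g|^{-2}\le(|a|^2+2\tau^2)^{-1}.$$

*Proof.* Assume $\tau>0$. The variable $|a+\tau g|^2/\tau^2$ is distributed as $\chi^2_{6+2N}$, where $N$ is Poisson with mean $k=|a|^2/(2\tau^2)$. Its inverse has mean $\frac12\mathbb E\frac1{N+2}$. The Poisson identity $k\,\mathbb E\varphi(N+1)=\mathbb E[N\varphi(N)]$ gives
$$(k+1)\,\mathbb E\frac1{N+2}=\mathbb E\left[\frac N{N+1}+\frac1{N+2}\right]\le1 .\qquad∎$$

### D.2 Proof of Theorem 3

By Lemmas 6 and 7, the filtered Hessian has error at most $2\varepsilon W$. A returned vector therefore has true curvature at most $-\varepsilon W=-\gamma/16$. If the search passes, the true smallest eigenvalue is at least $-5\varepsilon W=-10\varepsilon\sqrt{\rho K}$. Lemma 8 gives the upper bound.

For the lower bound, let
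$$\Theta(x)=\cos x_1+\cos x_2+\cos(x_1+x_2).$$
Its Hessian vanishes only if all three cosines vanish. This is impossible, since $\cos x_1=\cos x_2=0$ implies $|\cos(x_1+x_2)|=1$. By periodicity, $\|\nabla^2\Theta\|$ is bounded below by a positive constant.

Give node $j$ the loss $c_3Kr\,(3+\zeta_j\Theta(\theta/r))$, for a small constant $c_3$. Take $\zeta_j=1$ for $f$ nodes, $\zeta_j=-1$ for $f$ other nodes, and $\zeta_j=0$ for the rest, including node 1. All nodes follow the protocol.

Either group of $f$ nodes may be the Byzantine one, and the two executions are identical. The honest Hessian is $\pm c_3\varepsilon\sqrt{\rho K}\,\nabla^2\Theta(\theta/r)$. At every $\theta$, one of the two signs gives an eigenvalue $-\Omega(\varepsilon\sqrt{\rho K})$. If $\alpha/\varepsilon$ is a small enough constant, the protocol therefore fails with probability at least $1/2$ in one of the executions. ∎

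### D.3 Proof of Theorem 4

We may assume $\gamma<L$. Let $H=\nabla^2\bar{\mathcal L}(\theta)$ and $D_j=Y_j-Y$. By Lemmas 6 and 7, for $j\in S$,
$$|D_j|\le2W|X|,\qquad|Y-HX|\le2\varepsilon W|X|\le\tfrac\gamma{16}|X| .$$
A returned vector thus satisfies $\mathbb E[u^\top Hu]=\langle X,HX\rangle/|X|^2\le-\gamma/16$, as Lemma 8 requires.

It remains to show that the search rarely passes when $Hv=-\lambda v$ for a unit vector $v$ and some $\lambda\ge\gamma$. Consider an update from $X$ to $X'$, conditionally on the replies.

*The norm grows slowly.* Since the search did not stop, $\langle X,Y\rangle>-\frac\gamma8|X|^2$. Also $|Y|\le2L|X|$. Hence
$$\mathbb E|X'|^2\le\left(1+\frac{\eta\gamma}4+4\eta^2L^2+\frac{24\eta\varepsilon W^2}\gamma\right)|X|^2\le\left(1+\frac{\eta\gamma}2\right)|X|^2.\tag{9}$$

*The component along $v$ grows faster.* Put
$$y=X^\top v,\qquad b_j=D_j^\top v,\qquad\tau^2=\frac{\eta\varepsilon}{\gamma|S|}\sum_{j\in S}|b_j|^2 .$$
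By synchrony, $S$ contains all honest nodes. Let $S'$ be its Byzantine part. Since $\sum_{j\in S}D_j=0$, we have $Y=HX+\frac1h\sum_{j\in S'}D_j$. Therefore $y'=X'^\top v$ is distributed as $a+\tau g$, where $g$ is standard Gaussian in $\mathbb R^6$ and
$$a=(1+\eta\lambda)y-\frac\eta h\sum_{j\in S'}b_j .$$

The Byzantine contribution is controlled by the injected noise. Indeed, since $|S'|\le f$ and $|S|\le2h$,
$$\Big|\frac\eta h\sum_{j\in S'}b_j\Big|^2\le\frac{\eta^2f}{h^2}\sum_{j\in S}|b_j|^2\le\eta\gamma\cdot2\tau^2 .$$
By Cauchy–Schwarz,
$$(1+\eta\gamma)|y|\le|a|+\sqrt{\eta\gamma}\sqrt{2\tau^2}\le\sqrt{1+\eta\gamma}\,\sqrt{|a|^2+2\tau^2}.$$
Whatever the replies, Lemma 9 now gives
$$\mathbb E|y'|^{-2}\le\frac{|y|^{-2}}{1+\eta\gamma}.\tag{10}$$

*Conclusion.* Initially, $\mathbb E|X|^2=6d$ and $\mathbb E|y|^{-2}=1/4$. Let $\mathcal P$ be the event that the search passes, and let $X_R,y_R$ be the values after $R$ updates. Since $|y_R|\le|X_R|$, Cauchy–Schwarz and iteration of (9) and (10) give
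$$\Pr(\mathcal P)\le\Big(\mathbb E\big[1_{\mathcal P}|X_R|^2\big]\;\mathbb E\big[1_{\mathcal P}|y_R|^{-2}\big]\Big)^{1/2}\le2\sqrt d\,e^{-\eta\gamma R/8}.$$

With $R=O((L/\gamma)^2\log(dT_\gamma))$, the probability that any of the $O(T_\gamma)$ searches passes wrongly is at most $0.1$. By Lemma 8, the output has both stated properties with probability at least $0.8$. Each repetition in Algorithm 2 uses six queries, which gives the query bound. ∎
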